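# A Sharp Low-Noise Threshold for the Local Minimizers of Biconvex Biclustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Biconvex biclustering learns feature weights while it fuses rows and columns, and its error bound is stated in the norm that those weights define. This article shows that the bound cannot be transferred to the Frobenius norm, even for the best local minimizer under the best tuning. The obstruction is a second-order inequality that holds at every local minimizer. In a balanced two-class model with low Gaussian noise and symmetric block-constant affinities, it yields an asymptotically sharp threshold. If the ratio of between-cluster to within-cluster affinity exceeds $1/\sqrt6$, every local minimizer stays a constant distance from the true mean, for all tuning parameters. Below $1/\sqrt6$, a suitably tuned local minimizer recovers the biclusters exactly and ranks the informative features first. With suitable frozen weights, recovery holds on both sides. Under uniform affinities and low noise, the failure extends to every $K\times L$ checkerboard with equal cluster sizes and $K\ge L\ge4$. In the same setting we construct a checkerboard that convex biclustering recovers exactly, although no local minimizer of the biconvex objective does.

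*Keywords:* feature weighting, fusion penalties, second-order optimality, lower bounds, exact recovery

## 1 Introduction

Biclustering groups the rows and columns of a data matrix $X\in\mathbb R^{n\times p}$ at the same time. Convex biclustering (Chi et al. 2017), which builds on convex clustering (Hocking et al. 2011), does so by minimizing $\gamma P(U)+\frac12\|X-U\|_F^2$. Here

$$P(U)=\sum_{i<j}\sqrt{\Phi_{ij}}\,\|U_{i\cdot}-U_{j\cdot}\|_2+\sum_{k<\ell}\sqrt{\Psi_{k\ell}}\,\|U_{\cdot k}-U_{\cdot\ell}\|_2$$

and $\Phi,\Psi$ are nonnegative affinities. Convex clustering has exact recovery conditions (Panahi et al. 2017; Sun et al. 2021), Frobenius error bounds (Tan and Witten 2015; Rosen and Xu 2026), and known failures on poorly separated clusters (Dunlap and Mourrat 2024).

When many features are uninformative, one may add a sparsity penalty (Jiang et al. 2026) or learn a weight for each feature (Huang et al. 2005; Witten and Tibshirani 2010). Following Chakraborty and Xu (2023), Rosen, Chi and Xu (2026) take the second route. Their biconvex biclustering (BCBC) objective is

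$$\gamma P(U)+\frac12\sum_{\ell=1}^p(w_\ell^2+\lambda w_\ell)\|X_{\cdot\ell}-U_{\cdot\ell}\|_2^2,\qquad w\ge0,\quad\sum_\ell w_\ell=1,\tag{1}$$

with $\gamma>0$ and $\lambda\ge0$. Their Theorem 1 treats connected affinity graphs that are independent of the noise, with $\gamma$ above a level proportional to the noise scale $\sigma$. It bounds the squared error of every local minimizer by a term of order $\sigma^2$ plus $4\gamma P(U^*)$, where $U^*$ is the true mean. With $\gamma$ proportional to $\sigma$, the bound vanishes with the noise.

That error is measured in the learned weighted norm, which ignores features of zero weight. Since biclustering concerns all columns, one would like a bound in a fixed norm, of the kind that Loh and Wainwright (2015) prove for the local optima of other nonconvex estimators. The weakest such improvement would say that *some* local minimizer, for *some* tuning, is close to $U^*$ when the noise is small.

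We show that even this fails, and in a two-class model we find exactly where it starts to fail. Removing noise by fusion also shrinks the cluster centers, and the learned weights cannot tell this bias from noise. A group of features that is shrunk more receives less weight, and so is shrunk further. We prove that this feedback destabilizes every fit near the truth once there is enough affinity between clusters. The argument covers sparse weights and partly fused fits. We know of no earlier lower bound that applies to all local minimizers of (1).

Several ingredients have precedents. Eliminating power weights leaves a power mean of the residuals (de Amorim and Makarenkov 2026). For squared weights in our model, this leads to the loss of Geman and McClure (1987), whose inflection point is classical. Nikolova (2005) used second-order conditions to exclude ranges of values in nonconvex image restoration, and Yu et al. (2004) studied how the weighting exponent governs stability in fuzzy $c$-means. Our positive results use the familiar method of solving the fused problem and then certifying it, as in Sun et al. (2021).

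Section 2 fixes the formulation, and Section 3 proves the stability inequality. Section 4 states the lower bounds and the matching construction. Section 5 applies them to two common kinds of affinities. The remaining proofs are in the appendix. Throughout, $A_S$ is the matrix $A$ with the columns outside $S$ set to zero. The *clusters* of a matrix are its classes of equal rows and of equal columns, and a fit *recovers* $U^*$ if it has the same clusters.

## 2 Formulation

We allow a general function of the weights in the loss.

**Definition 1.** A *weight function of index* $\theta\in(0,\frac12]$ is a convex $C^1$ function $a$ on $[0,\infty)$ with $a(0)=0$ such that, on $(0,\infty)$, $a$ is $C^2$, $a'>0$ and $aa''\le2\theta(a')^2$.

The BCBC choice $w^2+\lambda w$ has index $1/4$ for every $\lambda\ge0$, because $(a')^2=4a+\lambda^2$. The power $w^q$ with $q>1$ has index $(q-1)/(2q)$.

We normalize by an integer $s$, which in our models is the number of informative features. Write $|u|=\|u\|_2/\sqrt n$ for columns, $|v|=\|v\|_2/\sqrt s$ for rows, and $\|U\|=\|U\|_F/\sqrt{ns}$ for matrices. Inner products are scaled to match. Put $c_{ij}=\sqrt{s\Phi_{ij}}$, $d_{k\ell}=\sqrt{n\Psi_{k\ell}}$ and $g=\gamma/(ns)$. After division by $ns$, the objective is

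$$F(U,w)=gP(U)+\frac1{2s}\sum_\ell a(w_\ell)D_\ell,\qquad D_\ell=|X_{\cdot\ell}-U_{\cdot\ell}|^2,\tag{2}$$

where $w$ lies in the simplex and $P(U)=\sum_{i<j}c_{ij}|U_{i\cdot}-U_{j\cdot}|+\sum_{k<\ell}d_{k\ell}|U_{\cdot k}-U_{\cdot\ell}|$.

The *degree* of row $i$ is $n\sum_jc_{ij}$, and that of column $k$ is $s\sum_\ell d_{k\ell}$. Restricting the sum gives the degree into a cluster. A common factor in $c$ and $d$ can be absorbed into $g$.

The subgradients of $P$ at $U$ are the matrices

$$G=G^R+G^C,\qquad G^R_{i\cdot}=n\sum_jc_{ij}\zeta_{ij},\qquad G^C_{\cdot k}=s\sum_\ell d_{k\ell}\zeta_{k\ell}.\tag{3}$$

The edge vectors $\zeta$ are antisymmetric in their indices and have norm at most one. If the two endpoints of an edge differ in $U$, then $\zeta$ is the unit vector along their difference.

## 3 Stability of the Learned Weights

Let $(U,w)$ be a local minimizer of (2), and put $R=X-U$ and $a_\ell=a(w_\ell)$. Optimality in $U$ gives

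$$G:=R\,\operatorname{diag}(a_\ell)/g\in\partial P(U).$$

We bound the curvature of $P$ in a direction $V$ by

$$Q(V)=\sum_{i<j}\frac{c_{ij}|V_{i\cdot}-V_{j\cdot}|^2}{|U_{i\cdot}-U_{j\cdot}|}+\sum_{k<\ell}\frac{d_{k\ell}|V_{\cdot k}-V_{\cdot\ell}|^2}{|U_{\cdot k}-U_{\cdot\ell}|},\qquad 0/0:=0.$$

The next result says that, when residuals are small, two disjoint groups of features cannot both have much more than a fraction $\theta$ of their subgradient's squared norm in directions of bounded curvature. It assumes nothing about the data or the affinities.

**Proposition 1.** *Let $a$ have index $\theta$. Let $S_1,S_2$ be disjoint nonempty sets of columns, let $\pi_j=|S_j|/s$, and let $\mathbb E_j$ denote the average over $\ell\in S_j$. Let $V^j$ vanish outside $S_j$, have columns of norm at most one, and satisfy $Q(V^j)<\infty$. Suppose that $\phi_j:=\mathbb E_j\langle G_{\cdot\ell},V^j_{\cdot\ell}\rangle>0$ for $j=1,2$. Define*

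$$N_j=\mathbb E_j|G_{\cdot\ell}|^2,\qquad \xi_j=\frac{2Q(V^j)\,\mathbb E_j|R_{\cdot\ell}|}{\pi_j\phi_j},\qquad\psi_j=\frac{\phi_j^2}{1+\xi_j}.$$

*Then $\psi_j\le\theta N_j$ for at least one $j$. Moreover,*

$$\min(\psi_1,\psi_2)\le\theta\,\frac{\pi_2N_1+\pi_1N_2}{\pi_1+\pi_2}.\tag{4}$$

*Proof.* Optimality in $w$ gives a multiplier $\mu$ with $a'(w_\ell)D_\ell\ge\mu$, with equality when $w_\ell>0$. Since $G\ne0$, we have $\mu>0$.

Let $h=a/a'$, with $h(0)=0$. This function is nondecreasing, because $h'\ge1-2\theta$. With $h_\ell=h(w_\ell)$, we have $a_\ell D_\ell=\mu h_\ell$ for every $\ell$. Hence

$$g^2N_j=\mu\,\mathbb E_j[a_\ell h_\ell].\tag{5}$$

Put $A_j=\mathbb E_ja_\ell$ and $H_j=\mathbb E_jh_\ell$. Both are positive because $\phi_j>0$.

If $w_k>w_\ell$, then $a'(w_k)D_k=\mu\le a'(w_k)D_\ell$, so $D_k\le D_\ell$. Chebyshev's sum inequality therefore gives $g\phi_j\le\mathbb E_j[a_\ell|R_{\cdot\ell}|]\le A_j\mathbb E_j|R_{\cdot\ell}|$. It follows that

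$$2gQ(V^j)\le\pi_jA_j\xi_j.\tag{6}$$

We now move weight from one group to the other. Set $\dot w_\ell=t_jh_\ell$ on $S_j$ and $\dot w_\ell=0$ elsewhere, where $t_1=1/(\pi_1H_1)$ and $t_2=-1/(\pi_2H_2)$. This vector sums to zero and vanishes wherever $w$ does, so $w\pm\tau\dot w$ is feasible for small $\tau$.

Let $V=k_1V^1+k_2V^2$ with real $k_1,k_2$. The inequality $|u+v|+|u-v|\le2|u|+|v|^2/|u|$ gives

$$P(U+\tau V)+P(U-\tau V)-2P(U)\le\tau^2Q(V)\le2\tau^2\sum_jk_j^2Q(V^j).$$

For $\ell\in S_j$, the second derivative of $\frac12a(w_\ell+\tau\dot w_\ell)|R_{\cdot\ell}-\tau V_{\cdot\ell}|^2$ at $\tau=0$ is at most

$$\theta t_j^2a_\ell D_\ell-2t_jk_ja_\ell\langle R_{\cdot\ell},V^j_{\cdot\ell}\rangle+k_j^2a_\ell.$$

The symmetric second difference of $F$ is nonnegative for small $\tau$. Dividing it by $\tau^2$, letting $\tau\to0$ and using (6), we obtain

$$0\le\sum_j\pi_j\left[\theta\mu H_jt_j^2-2g\phi_jt_jk_j+A_j(1+\xi_j)k_j^2\right].$$

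Minimize over $k_1$ and $k_2$. For any numbers $0<\psi_j'\le\psi_j$, with $T_j=g^2\psi'_j/(\theta\mu)$, this yields

$$0\le\sum_j\frac1{\pi_j}\left[\frac1{H_j}-\frac{T_j}{H_j^2A_j}\right].\tag{7}$$

The product $ah$ increases continuously from $0$ to $\infty$, so there is a unique $\omega_j>0$ with $a(\omega_j)h(\omega_j)=T_j$. Fix $j$, and write $x=H_j/h(\omega_j)$ and $y=A_j/a(\omega_j)$. Since $a$ and $h$ are both nondecreasing,

$$\mathbb E_j\big[(a_\ell-a(\omega_j))(h_\ell-h(\omega_j))\big]\ge0.$$

By (5), this reads $\theta N_j/\psi_j'\ge x+y-1$. Adding $y+1/(x^2y)\ge2/x$ to $x+1/x\ge2$ now gives

$$\frac{\theta N_j}{\psi'_j}-1\ge x+y-2\ge\frac1x-\frac1{x^2y}=h(\omega_j)\left[\frac1{H_j}-\frac{T_j}{H_j^2A_j}\right].$$

With (7), we conclude that

$$\sum_j\frac{\theta N_j/\psi'_j-1}{\pi_jh(\omega_j)}\ge0.$$

Taking $\psi_j'=\psi_j$ proves the first claim. Taking $\psi_1'=\psi_2'=\min(\psi_1,\psi_2)$ makes $\omega_1=\omega_2$ and proves (4). ∎

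## 4 Lower Bounds for Biconvex Biclustering

### 4.1 A finite-sample bound for general affinities

**Assumption 1.** For some $B\ge2$, the following hold.

- Distinct rows of $U^*$ are at distance at least $1/B$, and so are distinct columns.
- Each row cluster of $U^*$ has at least $n/B$ rows.
- All degrees, and the norms of all columns of $X$ and $U^*$, are at most $B$.

Fix two column clusters $\mathcal C_1,\mathcal C_2$ of $U^*$ with the same size $\pi s$. Let a bar denote averaging over each bicluster of $U^*$. Edges inside clusters cancel in such an average, so $\bar G^R$ and $\bar G^C$ are the same for all $G\in\partial P(U^*)$. Let $b_j$ be the common norm of the columns of $\bar G$ in $\mathcal C_j$, and put

$$\Gamma_R=\max\|G^R-\bar G^R\|,\qquad\Gamma_C=\max_{j=1,2}\max\,\pi^{-1/2}\|(G^C-\bar G^C)_{\mathcal C_j}\|,$$

where the unlabeled maxima run over all choices in (3) at $U^*$. Thus $b_j$ measures how strongly the penalty shrinks a cluster center, while $\Gamma_R$ and $\Gamma_C$ measure how much noise it can remove.

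**Theorem 1.** *Suppose that Assumption 1 holds, $1/B\le\pi\le B$, and $b_1,b_2\ge1/B$. Let $(\hat U,\hat w)$ be any local minimizer of (2), for any $g>0$ and any weight function of index $\theta$. Put*

$$\nu=\|\hat U-U^*\|+\|(X-U^*)_{\mathcal C_1\cup\mathcal C_2}\|.$$

*Then, for a constant $C$ depending only on $B$,*

$$C\nu\ge(1-\theta)\min_jb_j^2-\theta\left(\frac{\Gamma_R}{\sqrt\pi}+\Gamma_C\right)^2,\tag{8}$$

$$C\nu\ge\min_jb_j^2-\theta\,\frac{b_1^2+b_2^2}2-\theta\left(\frac{\Gamma_R}{\sqrt{2\pi}}+\Gamma_C\right)^2.\tag{9}$$

If either right side is positive and the two clusters have low noise, a ball around $U^*$ contains no local minimizer for any tuning. The theorem is deterministic, so the affinities may depend on the data. It places no restriction on $p/s$.

### 4.2 The sharp threshold

In the *two-class model*, $U^*=yz^\top$. Half the entries of $y$ equal $1$ and half equal $-1$. The vector $z$ has $s/2$ entries equal to $1$, $s/2$ equal to $-1$, and $p-s\ge0$ zeros. Its support $I$ is the set of informative features, and the other features are *null*. Note that $\|U^*\|=1$.

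Call the affinities *equitable* if the degree of a vertex into each cluster depends only on the cluster containing that vertex. We consider equitable affinities of the following form.

- Every row has degree $\alpha>0$ into its own class and $\alpha'$ into the other.
- Every informative column has degree $\beta>0$ into its own cluster and total degree $\beta'$ into the others.

The *leakage* and its critical value are

$$\epsilon=\frac{\alpha'+\beta'}{\alpha+\beta},\qquad\epsilon_*=\sqrt{\frac\theta{2(1-\theta)}}.$$

For BCBC, $\epsilon_*=1/\sqrt6$. For the weights $w^q$, $\epsilon_*=\sqrt{(q-1)/(2q+2)}$.

The two row classes and the two informative column clusters induce four regular graphs. Let $\eta$ be the least second eigenvalue of their normalized Laplacians, and let $\Lambda\le2$ be the greatest eigenvalue.

For the positive results we use the *Gaussian regime*. Here $X-U^*$ has independent centered Gaussian entries, with variance $\sigma^2$ on $I$ and $1+\sigma^2$ elsewhere. All features then have the same second moment, as they would after standardization. The level $\sigma\in(0,1]$ is fixed, and $n,s\to\infty$ with $\log(np)=o(\min(n,s))$. "With high probability" means with probability tending to one.

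**Theorem 2.** *Consider the two-class model with the affinities above. Suppose that all degrees are at most $B$, and that $\alpha+\beta$ and $\alpha'+\beta'$ are at least $1/B$.*

*(a) If the columns of $X$ have norm at most $B$, then for every $g>0$ and every weight function of index $\theta$, every local minimizer of (2) satisfies*

$$\|\hat U-U^*\|\ge c_0(\epsilon^2-\Lambda\epsilon_*^2)-\|(X-U^*)_I\|,$$

*where $c_0>0$ depends only on $B$.*

*For (b) and (c), assume the Gaussian regime and let $a(w)=w^q$ with $q>1$. The case $q=2$ is BCBC with $\lambda=0$. Suppose that $\eta$ and all degrees into clusters converge, with $\alpha,\beta,\eta$ having positive limits. We denote limits by the same letters. Suppose also that either $p=s$, or $p/s$ converges in $(1,\infty)$ and the graph on the null columns, with weights $sd_{k\ell}$, has algebraic connectivity at least $1/B$.*

*(b) If $\epsilon<\eta\epsilon_*$, then for every sufficiently small $\sigma$ there is a choice of $g$ such that, with high probability, some local minimizer recovers $U^*$, has $\|\hat U-U^*\|\le\sigma$, and gives every informative feature more weight than every null feature.*

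*(c) For every $\epsilon$ and every sufficiently small $\sigma$, there are $g$ and a frozen weight vector such that, with high probability, the minimizer over $U$ recovers $U^*$ with error at most $3\sigma\epsilon/\eta$. If $p=s$, the frozen weights are uniform, so the method is convex biclustering.*

When the four graphs are complete with constant weights, $\eta$ and $\Lambda$ both tend to one. Parts (a) and (b) then meet, and **the threshold for BCBC is exactly $1/\sqrt6$**. This corresponds to about 29% of the affinity lying between clusters. Since $\Lambda\le2$, leakage above $1/\sqrt3$ causes failure however the four regular graphs are chosen. Part (c) shows that learning the weights is what causes the failure.

The constant has a simple interpretation. Pairwise noise differences have norm about $\sqrt2\sigma$, and a penalty strong enough to remove them shrinks the centers by $t=\sqrt2\sigma\epsilon$. Eliminating squared weights produces the function $-1/(\sigma^2+t^2)$, which is convex only for $|t|\le\sigma/\sqrt3$. The noise level cancels, leaving $\epsilon\le1/\sqrt6$. This calculation concerns a single symmetric fit. Part (a) shows that no other fit near the truth, and no value of $\lambda$, avoids the obstruction.

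### 4.3 Uniform affinities

Rosen, Chi and Xu normalize affinities so that $\sum_{i,j}\sqrt{\Phi_{ij}}=p^{-1/2}$ and $\sum_{k,\ell}\sqrt{\Psi_{k\ell}}=n^{-1/2}$. With $s=p$, uniform affinities are then $c_{ij}=1/(n(n-1))$ and $d_{k\ell}=1/(p(p-1))$.

**Theorem 3.** *Use these uniform affinities, with $s=p$. Let $U^*$ have $K$ row clusters of equal size and $L$ column clusters of equal size, with a fixed $K\times L$ matrix of centers $M$.*

*(a) Let $K\ge L\ge4$, and let the columns of $X$ have norm at most $B$. There is $c_0=c_0(M,B)>0$ such that, for all $n,p,\gamma,\lambda$, every local minimizer of (1) satisfies*

$$\|\hat U-U^*\|\ge c_0-\|X-U^*\|.$$

*(b) In the Gaussian regime, let*

$$M=\begin{pmatrix}1+\delta&-1\\1-\delta&-1\\-1&1+\delta\\-1&1-\delta\end{pmatrix},$$

*with $\delta$ and $\sigma$ positive and below a small absolute constant. With high probability, no local minimizer of (2) recovers $U^*$, for any $g>0$ and any weight function in Definition 1.*

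*(c) In the Gaussian regime, for every $M$ and every $\sigma$ sufficiently small in terms of $M$, suitably tuned convex biclustering recovers $U^*$ with error at most $5K\sigma$, with high probability.*

Uniform affinities satisfy the graph hypotheses of Theorem 1 of Rosen, Chi and Xu. Part (a) holds at fixed $n$ and $p$ as the noise tends to zero. The learned norm in their theorem therefore cannot be replaced by any fixed norm, even at the cost of a dimension-dependent factor. Part (b) shows that the partition itself can be unattainable, so refitting means on the fused blocks does not repair the estimator.

## 5 Two Examples

Both examples use the two-class model in the Gaussian regime, with the normalization of Section 4.3. Put $f=s/p$ and multiply all affinities $c,d$ by $f^{-1/2}$. The average row degree is then $1$, and the average column degree is $\sqrt f$. In each example we find a constant $c_0>0$ such that, for small $\sigma$ and with high probability, all local minimizers of (1), for all $(\gamma,\lambda)$, have $\|\hat U-U^*\|\ge c_0$.

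### 5.1 Gaussian kernels

Let $f\le1/5$. On all pairs, take

$$c_{ij}\propto\exp(-\|X_{i\cdot}-X_{j\cdot}\|_2^2/p),\qquad d_{k\ell}\propto\exp(-\|X_{\cdot k}-X_{\cdot\ell}\|_2^2/n).$$

This is the kernel and bandwidth used by Rosen, Chi and Xu, without their truncation to nearest neighbors.

All exponents concentrate uniformly, so the affinities are within a factor $1+o(1)$ of block-constant ones with bounded degrees. For those,

$$\alpha'/\alpha\ge e^{-4f}\ge e^{-4/5},\qquad\beta'/\beta\ge2e^{-2}(1-f)/f>1.$$

Hence $\epsilon^2\ge e^{-8/5}>1/5$, while $\Lambda\to1$. As in the proof of Theorem 2(a), the right side of (9) is bounded away from zero. The factors $1+o(1)$ change $b_j,\Gamma_R,\Gamma_C$ by $o(1)$, so Theorem 1 gives the claim.

### 5.2 Sparse uninformative graphs

Let $f\to0$. Take any unweighted $k$-regular row graph with fixed $k\ge4$, and let the classes be a uniformly random bisection of its vertices. The column graph may be arbitrary, provided that its maximum degree is at most a constant times its average degree. The column degrees then tend to zero, so $\Gamma_C=o(1)$.

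Let $x_i$ be the fraction of neighbors of row $i$ that lie in the other class. By Chebyshev's inequality, the empirical mean and variance of the $x_i$ tend to $1/2$ and $1/(4k)$. Between-class edges contribute $x_iy_iz^\top$ to $G^R_{i\cdot}$, and the other edges contribute a vector of norm at most $1-x_i$. Thus $b_j\to1/2$ and

$$\Gamma_R\le\frac1{2\sqrt k}+\frac12\sqrt{1+\frac1k}+o(1)\le0.81+o(1).$$

The right side of (9) is at least $(0.75-0.81^2)/4-o(1)$, which gives the claim.

## 6 Discussion

Learning feature weights can remove every accurate local minimizer from a problem that convex biclustering solves. Better initialization and finer tuning cannot help in that situation. Raising the power of the weights helps only partly: the threshold stays below $1/\sqrt2$, whereas uniform affinities have leakage above one.

The lower bounds require low noise on the two clusters tested and substantial affinity between clusters. They do not exclude success with nearest-neighbor graphs that have few wrong edges. They also concern local minimizers for given affinities, so they do not cover iterates stopped near a saddle point or affinities that keep changing. It remains open whether the updates of Adaptive BCBC can reduce the leakage before the instability takes effect. The threshold at a fixed, moderate noise level is also open.

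## References

Chakraborty, S. and Xu, J. (2023). Biconvex clustering. *J. Comput. Graph. Statist.* 32.

Chi, E. C., Allen, G. I. and Baraniuk, R. G. (2017). Convex biclustering. *Biometrics* 73.

de Amorim, R. C. and Makarenkov, V. (2026). Cluster-adaptive feature extraction and its theoretical foundation with Minkowski weighted k-means. arXiv:2603.25958.

Dunlap, A. and Mourrat, J.-C. (2024). Sum-of-norms clustering does not separate nearby balls. *J. Mach. Learn. Res.* 25.

Geman, S. and McClure, D. E. (1987). Statistical methods for tomographic image reconstruction. *Bull. Int. Statist. Inst.* 52.

Hocking, T. D., Joulin, A., Bach, F. and Vert, J.-P. (2011). Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*.

Huang, J. Z., Ng, M. K., Rong, H. and Li, Z. (2005). Automated variable weighting in k-means type clustering. *IEEE Trans. Pattern Anal. Mach. Intell.* 27.

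Jiang, J., Xiang, D., Gu, C., Liu, W. and Wang, B. (2026). Sparse convex biclustering. arXiv:2601.01757.

Linial, N., London, E. and Rabinovich, Y. (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16.

Nikolova, M. (2005). Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares. *Multiscale Model. Simul.* 4.

Panahi, A., Dubhashi, D., Johansson, F. D. and Bhattacharyya, C. (2017). Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. *ICML*.

Rosen, S., Chi, E. C. and Xu, J. (2026). Biconvex biclustering. arXiv:2604.03936.

Rosen, S. and Xu, J. (2026). Affinity graph connectivity in convex clustering. arXiv:2605.24673.

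Sun, D., Toh, K.-C. and Yuan, Y. (2021). Convex clustering: model, theoretical guarantee and efficient algorithm. *J. Mach. Learn. Res.* 22.

Tan, K. M. and Witten, D. (2015). Statistical properties of convex clustering. *Electron. J. Statist.* 9.

Witten, D. M. and Tibshirani, R. (2010). A framework for feature selection in clustering. *J. Amer. Statist. Assoc.* 105.

Yu, J., Cheng, Q. and Huang, H. (2004). Analysis of the weighting exponent in the FCM. *IEEE Trans. Syst. Man Cybern. B* 34.

## Appendix A: Results for Within-Cluster Graphs

Let $\mathcal T$ be the space of matrices that are constant on each bicluster of $U^*$. Let $P_{\rm in}=P^R_{\rm in}+P^C_{\rm in}$ be the part of $P$ that comes from edges inside row and column clusters. The first lemma is standard; see Linial et al. (1995) for the cut argument.

**Lemma 1.** *Consider a graph on $m$ vertices with weights $c_{ij}$, total weight $W$, and Laplacian eigenvalues $0=\lambda_1\le\dots\le\lambda_m$. For Euclidean vectors $u_1,\dots,u_m$,*

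$$\frac{\lambda_2}m\sum_{i<j}|u_i-u_j|\le\sum_{i<j}c_{ij}|u_i-u_j|\le\Big(W\lambda_m\sum_i|u_i|^2\Big)^{1/2}.$$

*Proof.* The right inequality is Cauchy–Schwarz. The left one holds for indicator functions by the Rayleigh quotient. Integrating over level sets extends it to real $u_i$, and averaging over one-dimensional projections extends it to vectors. ∎

Suppose that the affinities are equitable. Then the between-cluster edges contribute an element of $\mathcal T$ to each part of (3) at $U^*$. Thus $G^R-\bar G^R$ is exactly the within-cluster contribution, and $\langle G^R-\bar G^R,Y\rangle\le P^R_{\rm in}(Y)$ for all $Y$. The same holds for each column cluster.

Let the within-cluster degrees be $\alpha$ for rows and $\beta$ on $\mathcal C_1,\mathcal C_2$, and let the normalized Laplacian eigenvalues be at most $\Lambda$. Apply the right inequality of Lemma 1, with $W=\alpha/2$ and $\lambda_m\le\alpha\Lambda/n$ for the rows, and with $W=\pi\beta/2$ and $\lambda_m\le\beta\Lambda/s$ for $\mathcal C_j$. This gives

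$$\Gamma_R\le\alpha\sqrt{\Lambda/2},\qquad\Gamma_C\le\beta\sqrt{\Lambda/2}.\tag{10}$$

Call a matrix *negligible* if the norms of its rows and columns are uniformly $o(1)$.

**Lemma 2.** *In the Gaussian regime, let $E=X-U^*$ and $p=O(s)$. Suppose that each cluster contains at least a fixed fraction of the rows or columns. With weights $nc_{ij}$ and $sd_{k\ell}$, suppose that all within-cluster graphs have algebraic connectivity bounded away from zero. Let it be at least $\eta_R>0$ for row clusters and at least $\eta_C>0$ for informative column clusters. With high probability, for all $Y\perp\mathcal T$ and negligible $W$,*

$$|\langle W,Y\rangle|\le o(1)P_{\rm in}(Y),\qquad|\langle E-E_I,Y\rangle|\le CP_{\rm in}(Y),$$

$$|\langle E_I,Y\rangle|\le\Big(\frac{\sqrt2\sigma}{\eta_R+\eta_C}+o(1)\Big)P_{\rm in}(Y),$$

*where $C$ does not depend on $\sigma$.*

*Proof.* Let $\Pi_R$ and $\Pi_C$ average over row and column clusters. Gaussian and chi-squared tail bounds, with a union bound, give the following facts.

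- The matrices $\Pi_RE$ and $E\Pi_C$ are negligible.
- The rows of $E$ have bounded norm.
- Any two rows, or any two informative columns, of $E_I$ are at distance $\sqrt2\sigma+o(1)$.

For any matrix $Z$ and any row cluster of size $m$, with sums over that cluster,

$$\sum_i\langle Z_{i\cdot},(Y-\Pi_RY)_{i\cdot}\rangle=\frac1m\sum_{i<j}\langle Z_{i\cdot}-Z_{j\cdot},Y_{i\cdot}-Y_{j\cdot}\rangle.$$

Lemma 1 therefore gives

$$|\langle Z,Y-\Pi_RY\rangle|\le\eta_R^{-1}\max_{i,j}|Z_{i\cdot}-Z_{j\cdot}|\;P^R_{\rm in}(Y).\tag{11}$$

The analogous bound holds on each column cluster.

For $Y\perp\mathcal T$ we have $\Pi_RY\Pi_C=0$, so

$$\langle W,Y\rangle=\langle W,Y-\Pi_RY\rangle+\langle\Pi_RW,Y-Y\Pi_C\rangle.$$

This proves the first claim. The second follows from (11) and the first claim applied to $\Pi_R(E-E_I)$. In the same way,

$$\eta_R|\langle E_I,Y\rangle|\le\sqrt2\sigma P^R_{\rm in}(Y)+o(1)P_{\rm in}(Y).$$

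Adding the column version of this inequality proves the third claim. ∎

**Lemma 3.** *Let the affinities be equitable, with connected within-cluster graphs. Suppose that $\hat U$ recovers $U^*$ and locally minimizes $J=gP+\mathcal L$ on $\mathcal T$, where $\mathcal L$ is $C^1$ near $\hat U$. Suppose that, for some $\kappa<1$,*

$$|\langle\nabla\mathcal L(\hat U),Y\rangle|\le\kappa gP_{\rm in}(Y)\qquad\text{for all }Y\perp\mathcal T.$$

*Then $\hat U$ locally minimizes $J$ on the whole space.*

*Proof.* The function $J-gP_{\rm in}$ is $C^1$ near $\hat U$, and equitability gives $\nabla(P-P_{\rm in})(\hat U)\in\mathcal T$. Moreover, $P_{\rm in}$ is a norm on $\mathcal T^\perp$ and is unchanged by adding elements of $\mathcal T$. By continuity of the gradient, for small $T\in\mathcal T$ and small $Y\perp\mathcal T$,

$$J(\hat U+T+Y)\ge J(\hat U+T)+\tfrac12(1-\kappa)gP_{\rm in}(Y)\ge J(\hat U).\qquad∎$$

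## Appendix B: Proof of Theorem 1

Write $U=\hat U$. All constants depend only on $B$.

Every matrix of the form (3) has $\|G^R\|\le B$, and the columns of $G^C$ have norm at most $B$. Hence $\|G_S\|=O(1)$ whenever $|S|=O(s)$. In particular $b_j=O(1)$, so we may assume that $\nu$ is below a small constant.

**Comparing subgradients.** Let $G\in\partial P(U)$ be as in Section 3. Keep its vectors $\zeta$ on edges inside the clusters of $U^*$. On all other edges, replace them by the unit vectors $\zeta^*$ determined by $U^*$. The result is a matrix $G^*\in\partial P(U^*)$.

Put $\nu_i=|U_{i\cdot}-U^*_{i\cdot}|$. A row edge between clusters satisfies $|\zeta_{ij}-\zeta^*_{ij}|\le2B(\nu_i+\nu_j)$. This remains true if $U_{i\cdot}=U_{j\cdot}$, because the right side is then at least $2$. Cauchy–Schwarz and the degree bound give

$$\|G^R-G^{*R}\|^2\le4B^3\sum_{i,j}c_{ij}(\nu_i+\nu_j)^2\le16B^4\nu^2.$$

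The same calculation applies to the columns, so $\|G-G^*\|=O(\nu)$.

**Constructing the test directions.** Let $m_j$ be the column of $U^*$ on $\mathcal C_j$. The sets

$$S_j=\{\ell:|U_{\cdot\ell}-m_j|<1/(2B)\},\qquad j=1,2,$$

are disjoint. Each column in $S_j\triangle\mathcal C_j$ has error at least $1/(2B)$. Hence $|S_j\triangle\mathcal C_j|=O(\nu^2s)$ and $\pi_j=\pi+O(\nu^2)$.

Let $e^j$ be the unit vector along the columns of $\bar G^*$ in $\mathcal C_j$. Its value $e^j_k$ on row cluster $k$ is at most $\sqrt B$ in absolute value. Let $\rho_k$ be the row of $U^*$ on that cluster. With $\chi(x)=\max(1-2Bx,0)$, define

$$u^j_i=\sum_ke^j_k\,\chi(|U_{i\cdot}-\rho_k|),\qquad v^j_\ell=\chi(|U_{\cdot\ell}-m_j|),\qquad V^j=u^j(v^j)^\top/|u^j|.$$

The entries $u^j_i$ and $v^j_\ell$ are bounded Lipschitz functions of $U_{i\cdot}$ and $U_{\cdot\ell}$. At $U=U^*$ the two vectors equal $e^j$ and $\mathbf 1_{\mathcal C_j}$. Therefore

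$$|u^j|=1+O(\nu),\qquad\|V^j-e^j\mathbf 1_{\mathcal C_j}^\top\|=O(\nu).$$

The matrix $V^j$ vanishes outside $S_j$ and has columns of norm at most one.

Across any edge, the difference of $V^j$ is $O(1)$, and it is also at most a constant times the difference of $U$. It vanishes on column edges that do not meet $S_j$. The remaining edges have total weight $O(1)$, so $Q(V^j)=O(1)$.

**Bounding $\psi_j$.** The estimates above give

$$\pi_j\phi_j=\langle G,V^j\rangle=\langle G^*,e^j\mathbf 1_{\mathcal C_j}^\top\rangle+O(\nu)=\pi b_j+O(\nu).$$

Next, $\|R_{\mathcal C_j}\|\le\nu$, and the $O(\nu^2s)$ columns in $S_j\setminus\mathcal C_j$ have bounded residuals. Thus $\mathbb E_j|R_{\cdot\ell}|=O(\nu)$. Since $b_j\ge1/B$, it follows that $\phi_j>0$, $\xi_j=O(\nu)$ and

$$\psi_j=b_j^2+O(\nu).\tag{12}$$

**Bounding $N_j$.** Let $(\mathcal C,S)$ be either $(\mathcal C_j,S_j)$ or $(\mathcal C_1\cup\mathcal C_2,S_1\cup S_2)$, and put $T=\mathcal C\cup S$. Decompose

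$$G^*_T=\bar G^*_{\mathcal C}+(G^{*R}-\bar G^{*R})_T+(G^{*C}-\bar G^{*C})_{\mathcal C}+(\bar G^{*R}+G^{*C})_{T\setminus\mathcal C}.$$

The entries of $U^*$ are bounded, and hence so are those of $\bar G^{*R}$. The last term thus has $O(\nu^2s)$ nonzero columns of bounded norm, so its norm is $O(\nu)$. The first term is orthogonal to the second and third. Since $\|G_S\|\le\|G^*_T\|+O(\nu)$, the two choices of $(\mathcal C,S)$ give

$$N_j\le b_j^2+\Big(\frac{\Gamma_R}{\sqrt\pi}+\Gamma_C\Big)^2+O(\nu),$$

$$\frac{N_1+N_2}2\le\frac{b_1^2+b_2^2}2+\Big(\frac{\Gamma_R}{\sqrt{2\pi}}+\Gamma_C\Big)^2+O(\nu).$$

Here we used $N_j=O(1)$ and $\pi_j=\pi+O(\nu^2)$. These facts also show that the weighted average in (4) is $(N_1+N_2)/2+O(\nu^2)$. Combining (12) with the two conclusions of Proposition 1 proves (8) and (9). ∎

## Appendix C: Proof of Theorem 2

**Part (a).** Take $\mathcal C_1,\mathcal C_2$ to be the informative clusters, so that $\pi=1/2$. On their columns, the between-cluster row edges contribute $\alpha'U^*$ to (3), and the between-cluster column edges contribute $\beta'U^*$. Hence $b_1=b_2=b:=\alpha'+\beta'$. By (9) and (10),

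$$C\nu\ge(1-\theta)b^2-\tfrac12\theta\Lambda(\alpha+\beta)^2=(1-\theta)(\alpha+\beta)^2(\epsilon^2-\Lambda\epsilon_*^2).$$

The claim follows, since it is trivial when the last factor is negative.

**Part (b).** Let $r=1/(q-1)$. When all $D_\ell>0$, the optimal weights are proportional to $D_\ell^{-r}$. Eliminating them leaves a positive multiple of

$$J(U)=g'P(U)+\tfrac12\mathcal M(U),\qquad\mathcal M=\Big(\frac1s\sum_\ell D_\ell^{-r}\Big)^{-1/r},\qquad g'=gs^q.$$

A local minimizer of $J$, together with its optimal weights, is a local minimizer of (2). We have

$$\nabla\tfrac12\mathcal M=-(X-U)\operatorname{diag}(\tilde a_\ell),\qquad\tilde a_\ell=(\mathcal M/D_\ell)^{1+r}.$$

Since $\sqrt2\epsilon_*=(1+2r)^{-1/2}$, the hypothesis lets us fix a ratio $t/\sigma$ with

$$\frac{\sqrt2\,\epsilon}\eta<\frac t\sigma<\frac1{\sqrt{1+2r}}.\tag{13}$$

Set $U^0=(1-t)U^*$.

We first minimize on $\mathcal T$, parametrized by its four or six block values. Let $\sigma_\ell^2$ be the noise variance of column $\ell$. With high probability,

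$$D_\ell=\sigma_\ell^2+|U_{\cdot\ell}-U^*_{\cdot\ell}|^2+o(1)$$

uniformly in $\ell$ and on bounded subsets of $\mathcal T$. Hence $J$ converges there uniformly to a function $J_0=g'P_0+\frac12\mathcal M_0$, with $P_0$ convex.

The map $x\mapsto-(\sigma_\ell^2+|x|^2)^{-r}$ has a positive definite Hessian when $|x|^2<\sigma_\ell^2/(1+2r)$. The map $v\mapsto(-v)^{-1/r}$ is increasing and convex for $v<0$. By the right inequality in (13), $\mathcal M_0$ is therefore strictly convex near $U^0$.

The two informative clusters have the same size and the same $\beta'$. By equitability, each null column has equal degrees into them, so their contributions to (3) on that column cancel. The gradient of $P_0$ at $U^0$ is thus $bU^*$. The gradient of $\frac12\mathcal M_0$ there is $-ta^0U^*$, where $a^0>0$ is the limit of $\tilde a_\ell$ on $I$.

Choose $g'=ta^0/b$. Then $U^0$ is a strict local minimizer of $J_0$. By uniform convergence, $J$ has a local minimizer $\hat U=U^0+o(1)$ on $\mathcal T$. This matrix recovers $U^*$, and its error is $t+o(1)\le\sigma$.

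It remains to check the directions orthogonal to $\mathcal T$. Put

$$\varrho=\Big(\frac{\sigma^2+t^2}{1+\sigma^2}\Big)^{1+r}.$$

At $\hat U$, the coefficients $\tilde a_\ell$ tend uniformly to $a^0$ on $I$ and to $\varrho a^0$ elsewhere. Up to an element of $\mathcal T$ and a negligible matrix,

$$-\frac1{g'}\nabla\tfrac12\mathcal M(\hat U)=\frac bt\big[E_I+\varrho(E-E_I)\big].$$

Apply Lemma 2 with $\eta_R=\alpha\eta-o(1)$ and $\eta_C=\beta\eta-o(1)$. It gives the gradient bound in Lemma 3 with

$$\kappa=\frac{\sqrt2\,\sigma\epsilon}{t\eta}+\frac{Cb\varrho}t+o(1).\tag{14}$$

By (13), the first term is a constant below one. The second is $O(\sigma^{1+2r})$. Thus $\kappa<1$ for small $\sigma$, and $\hat U$ is a local minimizer of $J$.

Finally, $D_\ell$ tends uniformly to $\sigma^2+t^2$ on $I$ and to $1+\sigma^2$ elsewhere. Since $t<1$, the weights are ordered as claimed.

**Part (c).** Freeze $w$ so that $a(w_\ell)$ is proportional to $1$ on $I$ and to $\varrho=\sigma^2$ elsewhere. The loss is then a strictly convex quadratic, so the right inequality in (13) is no longer needed. Repeat the argument of part (b) with $a^0=1$ and $t=2\sigma\epsilon/\eta$, which is below one for small $\sigma$. Formula (14) gives $\kappa=1/\sqrt2+O(\sigma)+o(1)<1$. The resulting local minimizer is the unique global one, and its error is $t+o(1)$. ∎

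## Appendix D: Proof of Theorem 3

**Part (a).** A row cluster has size $m=n/K\le n/2$. Its within-cluster degree is $(m-1)/(n-1)$, and its nonzero normalized Laplacian eigenvalues equal $m/(m-1)$. Since $\sqrt{m(m-1)}/(n-1)\le m/n$, (10) gives $\Gamma_R\le1/(\sqrt2K)$. Likewise $\Gamma_C\le1/(\sqrt2L)$. With $\pi=1/L$,

$$\Big(\frac{\Gamma_R}{\sqrt\pi}+\Gamma_C\Big)^2\le\frac12\Big(\frac{\sqrt L}K+\frac1L\Big)^2\le\frac9{32}.$$

We next find two clusters with large $b_j$. Let $m_1,\dots,m_L$ be the distinct columns of $U^*$. By (3), the column of $\bar G$ on cluster $j$ is

$$\bar G_j=\mathsf Lm_j+\varkappa\sum_{k\ne j}\frac{m_j-m_k}{|m_j-m_k|},\qquad\varkappa=\frac p{(p-1)L}\ge\frac1L.\tag{15}$$

Here $\mathsf L$ is the Laplacian with weights $nc_{ii'}/|U^*_{i\cdot}-U^*_{i'\cdot}|$ on the between-cluster row edges.

Omit a cluster $k_0$ with the largest $b_j$. Let $T$ consist of the other clusters, and let $\bar m$ be the mean of their centers. The maps $m\mapsto\mathsf Lm$ and $m\mapsto(m-m_{k_0})/|m-m_{k_0}|$ are monotone, so they contribute nonnegatively to the left side below. Hence

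$$\sum_{j\in T}\langle\bar G_j,m_j-\bar m\rangle\ge\varkappa\sum_{\substack{j,k\in T\\j<k}}|m_j-m_k|\ge\frac{L-1}{2L}\sum_{j\in T}|m_j-\bar m|.$$

Some $j\in T$ therefore has $b_j\ge(L-1)/(2L)\ge3/8$, and so does $k_0$. Applying (8) to these two clusters, with $\theta=1/4$, gives

$$C\nu\ge\frac34\cdot\frac9{64}-\frac14\cdot\frac9{32}=\frac9{256}.$$

**Part (b).** We show that a fit recovering $U^*$ would have to lie in the region excluded by Theorem 2(a). Work on the event that $\Pi_RE$ has entries $o(1)$ and all columns of $E$ have norm $\sigma+o(1)$. Suppose that a local minimizer $(U,w)$ recovers $U^*$.

Since $U\in\mathcal T$, every $D_\ell\ge\sigma^2/4$. All degrees equal one, so $\|G\|\le2$. The identity $R\operatorname{diag}(a_\ell)=gG$ then shows that the average $A_j$ of $a_\ell$ over column cluster $j$ is at most $8g/\sigma$. Averaging that identity over the bicluster $(k,j)$ gives

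$$A_j(M_{kj}-U_{kj})=g\bar G_{kj}+o(g),\tag{16}$$

where $U_{kj}$ and $\bar G_{kj}$ denote block values, and $|\bar G_{kj}|$ is at most an absolute constant.

Let $\Delta$ denote the difference between row clusters 1 and 2, so that $\Delta U\ne0$. Use the transpose of (15), evaluated at $U$. The edges joining these two clusters contribute at least $\frac12|\Delta U|$ to $\langle\Delta\bar G,\Delta U\rangle$. All other terms are nonnegative by monotonicity. Since $\Delta M=(2\delta,0)$, (16) implies

$$\big(\tfrac12-o(1)\big)g|\Delta U|\le\big\langle(\Delta M-\Delta U)\operatorname{diag}(A_1,A_2),\Delta U\big\rangle\le\sqrt2\,\delta A_1|\Delta U|.$$

Thus $A_1\ge g/(3\delta)$. Row clusters 3 and 4 give $A_2\ge g/(3\delta)$ in the same way. Substituting into (16), we obtain $\|U-U^*\|\le C\delta$ for an absolute constant $C$.

Let $yz^\top$ be the two-class matrix obtained by setting $\delta=0$. We have shown that

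$$\|U-yz^\top\|+\|X-yz^\top\|\le C\delta+\sigma+o(1).$$

Relative to $yz^\top$, uniform affinities have $\epsilon\ge1$ and $\Lambda\to1$. Every weight function in Definition 1 has $\epsilon_*^2\le1/2$. Theorem 2(a) therefore bounds the left side below by a positive absolute constant. This is a contradiction when $\delta$ and $\sigma$ are small.

**Part (c).** Take $g=2K\sigma$, and let $\hat U$ minimize $gP(U)+\frac12\|X-U\|^2$ on $\mathcal T$. Since $P$ is 2-Lipschitz, $\|\hat U-U^*\|\le2g+o(1)\le5K\sigma$. For small $\sigma$, the matrix $\hat U$ therefore recovers $U^*$. Lemma 2 applies with $\eta_R=1/K$ and gives, for $Y\perp\mathcal T$,

$$|\langle X-\hat U,Y\rangle|=|\langle E,Y\rangle|\le(\sqrt2K\sigma+o(1))P_{\rm in}(Y).$$

By Lemma 3 and strict convexity, $\hat U$ is the convex biclustering solution. ∎
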